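# A Short Analysis of SDP-Based Randomized Rounding for Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Principal Component Analysis (SPCA) asks for a unit vector with at most $k$ non-zero entries that maximizes a quadratic form in $d$ variables. Del Pia and Zhou round a solution $W$ of its basic SDP relaxation by sampling a support. Their main theorem bounds the average approximation ratio by $\mathcal O((1+\mathrm{SSR}^2/k)\log d)$, where $\mathrm{SSR}=\sum_i\sqrt{W_{ii}}$. We give a short, self-contained proof of this theorem, including its version for indefinite matrices. The idea is to bound the input matrix by a diagonal matrix in the semidefinite order. The proof also removes the factor $\log d$ and, for positive semidefinite input, the lower bound on $k$.

*Key words:* Sparse PCA, Randomized rounding, Semidefinite programming

## 1 Introduction

Given a symmetric matrix $A\in\mathbb R^{d\times d}$ and an integer $1\le k\le d$, the sparse PCA problem is

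$$\mathrm{OPT}:=\max\ x^\top Ax\quad\text{s.t. }\|x\|_2=1,\ \ \|x\|_0\le k.\tag{SPCA}$$

The problem is NP-hard [9]. Its basic semidefinite programming (SDP) relaxation, due to [3], is

$$\max\ \operatorname{tr}(AW)\quad\text{s.t. }\operatorname{tr}(W)=1,\ \ \sum_{i,j}|W_{ij}|\le k,\ \ W\succeq0.\tag{SPCA-SDP}$$

Del Pia and Zhou [4] proposed a randomized algorithm that turns a solution of (SPCA-SDP) into a sparse vector. Their main theorem ([4, Theorem 2], stated in full in the appendix of [4]) bounds the expected objective value of this vector.

**Our contributions.** We reprove that theorem for the same algorithm, with a simpler argument and a stronger conclusion.

*A Simpler Proof.* The proof in [4] builds a test vector from the sampled support and an auxiliary random vector. It controls the norm of the test vector by a sub-Gaussian maximal inequality, and estimates the contributions of two failure events. For $A\succeq0$, it then makes the additive error multiplicative by iterating an eigenvalue inequality for principal submatrices.

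For $A\succeq0$, we replace all of these steps by one inequality, valid for every random index set $R$ with positive inclusion probabilities:

$$A\ \preceq\ \mathbb E\big[\lambda_{\max}(A_{R,R})\big]\cdot\operatorname{Diag}\big(1/\mathbb P(i\in R)\big).$$

Its proof takes a few lines, and the guarantee follows by taking the inner product with $W$. For indefinite $A$, a second diagonal bound does the same job. The only concentration estimate left is the bound on the size of the support, which is part of the statement.

*Stronger Guarantees.* The factor $\log d$ disappears in both cases. For $A\succeq0$ and an optimal $W$, the average ratio conditioned on feasibility is at most $4+6\,\mathrm{SSR}^2/k$, for every $k$.

**Organization of this paper.** Section 2 discusses earlier work and the ideas taken from it. Section 3 recalls the algorithm, states our guarantee, and deduces the theorem of [4]. The guarantee is proved in Appendix A.

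**Notation.** We write $[d]:=\{1,\dots,d\}$, and $\log$ is the natural logarithm. The number of non-zero entries of $x$ is $\|x\|_0$, and the spectral norm of $A$ is $\|A\|_2$. The diagonal matrix with entries $v_i$ is $\operatorname{Diag}(v_i)$. For $S\subseteq[d]$, we let $\lambda(S)$ be the largest eigenvalue of the principal submatrix $A_{S,S}$, with $\lambda(\emptyset):=0$. A feasible solution is *$\epsilon$-approximate* if its value is within $\epsilon$ of the optimum. We use freely that $X\preceq Y$ and $W\succeq0$ imply $\operatorname{tr}(XW)\le\operatorname{tr}(YW)$.

## 2 Related work

We begin with randomized rounding. Fountoulakis et al. [8] round a vector solution of the $\ell_1$-relaxation of (SPCA) by sampling coordinates in proportion to their magnitudes. Dey, Mazumder, Molinaro and Wang [5] use this rounding to show that the $\ell_1$-relaxation loses only a constant factor. Their proof combines unbiasedness and Jensen's inequality with tail estimates for the infeasible outcomes. Dey, Molinaro and Wang [6] sample the rows of a matrix to treat several components with a common support.

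The closest work is [4], which contains the only earlier proof of the theorem that we know of. We keep three of its elementary computations:

- the Chernoff bound on the size of the support;
- the probability that a fixed index lies in a feasible sample, which is used there for a separate $k$-approximation result;
- the fact that independent sampling and rescaling biases only the diagonal, which we need only for indefinite input.

Our argument for indefinite input can be viewed as that of [4] with the auxiliary vector averaged out at the start. Our argument for positive semidefinite input takes a different route.

We next turn to the linear algebra behind that route. For $A\succeq0$, the value $\lambda(S)$ is the largest eigenvalue of a matrix that depends *linearly* on the indicator vector of $S$. This reformulation appears in El Ghaoui [7] and in d'Aspremont, Bach and El Ghaoui [2]. Our Lemma 4 is obtained by averaging it. Averages of principal submatrices are also used in [1], to study sparse approximations of the semidefinite cone.

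## 3 The randomized algorithm for SPCA

This section recalls the algorithm of [4] and states its guarantees. Throughout, $A$ is symmetric with non-negative diagonal entries, and $W\succeq0$ has trace one. We set

$$a_i:=\sqrt{W_{ii}},\qquad \mathrm{SSR}:=\sum_{i=1}^d a_i .$$

> **Algorithm 1** (Del Pia and Zhou [4]). *Input:* $A$, $W$, $k$.
>
> 1. For $i\in[d]$, set $p_i:=\min\left\{1,\ \dfrac{2k\,a_i}{3\,\mathrm{SSR}}+\dfrac{k\,A_{ii}}{12\operatorname{tr}(A)}\right\}$.
> 2. Form $S\subseteq[d]$ by including each $i$ independently with probability $p_i$.
> 3. If $A\succeq0$ and $|S|<k$, let $S'$ be any superset of $S$ of size $k$. Otherwise let $S':=S$.
> 4. Return a unit top eigenvector $z$ of $A_{S',S'}$, extended by zeros.

If $\operatorname{tr}(A)=0$, the second fraction in step 1 is read as zero. If $S'=\emptyset$, then $z=0$. The output is $k$-sparse on the event

$$\mathcal A:=\{|S|\le k\}=\{|S'|\le k\}.$$

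### 3.1 Approximation guarantees

Let $c:=\log(4/3)-1/4>0.037$, which is the constant $c$ of [4], and let

$$\delta:=\min\{3/4,\ e^{-ck}\}.$$

**Theorem 1.** *Let $A$ be symmetric with non-negative diagonal entries, and let $W\succeq0$ satisfy $\operatorname{tr}(W)=1$. Let $z$ be the output of Algorithm 1. Then $\mathbb P(\mathcal A)\ge1-\delta$, and the following hold.*

1. *We have*
$$\Big[1+\frac{9\,\mathrm{SSR}^2}{4k}\Big]\,\mathbb E[z^\top Az\mid\mathcal A]\ \ge\ \operatorname{tr}(AW)-\delta\Big(\frac{2d}{k}\Big)^2\|A\|_2 .$$

2. *If $A\succeq0$, then*
$$\Big[1+\frac{3\,\mathrm{SSR}^2}{2k}\Big]\,\mathbb E[z^\top Az\mid\mathcal A]\ \ge\ (1-\delta)\operatorname{tr}(AW).$$

We now check that this contains the theorem of [4]. The formal statement there conditions on $\mathcal A\cap\mathcal B$. The event $\mathcal B$ depends only on an auxiliary random vector drawn independently of the algorithm, so it is covered by the following formulation.

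**Corollary 2** (Main theorem of [4]). *Let $d\ge2$, and let $A$ be symmetric with non-negative diagonal entries and $\|A\|_2=1$. Run Algorithm 1 on an $\epsilon$-approximate solution $W$ of (SPCA-SDP). Let $\mathcal B$ be any event of positive probability that is independent of the run. Set*

$$\rho:=C\log d\,\Big[1+\frac{9\,\mathrm{SSR}^2}{4k}\Big],$$

*where $C\ge1/\log2$ (the proof in [4] has $C=24$).*

1. *We have*
$$\rho\,\mathbb E[z^\top Az\mid\mathcal A\cap\mathcal B]\ \ge\ \mathrm{OPT}-\epsilon-e^{-ck+2\log(2d/k)}.$$

2. *If $A\succeq0$ and $ck\ge3\log(d/k)+\log\log d$, then*
$$\rho\,\mathbb E[z^\top Az\mid\mathcal A\cap\mathcal B]\ \ge\ \Big[1-\frac1{\log d}\Big]\mathrm{OPT}-\epsilon .$$

*In particular, both bounds hold with $\mathcal A\cap\mathcal B$ replaced by the event $\mathcal A\subseteq\{\|z\|_0\le k\}$, which has probability at least $1-e^{-ck}$.*

*Proof.* By independence, conditioning on $\mathcal B$ does not change the expectation. This expectation and $\mathrm{OPT}$ are non-negative, because the diagonal of $A$ is. An optimal solution $x$ of (SPCA) has $\|x\|_1^2\le k$, so $xx^\top$ is feasible for (SPCA-SDP). Hence $\operatorname{tr}(AW)\ge\mathrm{OPT}-\epsilon$. Now apply Theorem 1, using $C\log d\ge1$ and $\delta\le e^{-ck}$. In part 2, the hypothesis and $k\le d$ give $\delta\le1/\log d$. ∎

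The statement in [4] is slightly weaker. It has a factor $1-\mathcal O(1/d)$ in front of $\mathrm{OPT}$ in part 1, and an additional failure probability $2d^{-3}$.

**Remark.** Let $A\succeq0$ and let $W$ be optimal. Since $1-\delta\ge1/4$, Theorem 1 gives

$$\mathbb E[z^\top Az\mid\mathcal A]\ \ge\ \frac{\mathrm{OPT}}{4+6\,\mathrm{SSR}^2/k}$$

for all $k$ and $d$. Under the assumption $\mathrm{SSR}\le c_0\sqrt k$ studied in [4], the average ratio is therefore at most the constant $4+6c_0^2$, in place of $\mathcal O(\log d)$.

The next example shows that the order $\mathrm{SSR}^2/k$ cannot be improved, as long as the choices of the optimal $W$ and of $S'$ are arbitrary.

**Example.** Fix $r\ge2$, let $k$ be a multiple of $r$, and let $d=rk$. Let $A$ be block diagonal with $r$ blocks of size $k$, each having all entries equal to $1/k$. Then $\mathrm{OPT}=\|A\|_2=1$. The matrix $W=A/r$ is feasible with value $1$, and hence optimal. It has $\mathrm{SSR}^2/k=r$ and $p_i=3/(4r)$.

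As $k\to\infty$, with probability tending to one, $S$ has at most $k/r$ indices in each block. Step 3 may then fill each block to exactly $k/r$ indices, which gives $z^\top Az=1/r$. With this choice, $\mathbb E[z^\top Az\mid\mathcal A]\to1/r$.

## A Proofs in Section 3

This appendix proves Theorem 1. We first record the standard bound on the size of $S$.

**Proposition 3.** *The set $S$ in Algorithm 1 satisfies $\mathbb P(|S|\ge k)\le\delta$.*

*Proof.* We have $\mathbb E|S|=\sum_ip_i\le 2k/3+k/12=3k/4$. Markov's inequality for $|S|$ gives the bound $3/4$. Markov's inequality for $(4/3)^{|S|}$ gives

$$\mathbb P(|S|\ge k)\le(3/4)^k\prod_i(1+p_i/3)\le(3/4)^ke^{k/4}=e^{-ck}.\qquad∎$$

The key step is the following diagonal bound. It requires no independence, so we can apply it after discarding the infeasible samples.

**Lemma 4.** *Let $A\succeq0$, and let $R$ be a random index set with $q_i:=\mathbb P(i\in R)>0$ for all $i$. Then*

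$$A\preceq\mathbb E[\lambda(R)]\cdot\operatorname{Diag}(1/q_i).$$

*Proof.* Let $P:=\operatorname{Diag}(\mathbf 1_{i\in R})$ and $Q:=\mathbb EP=\operatorname{Diag}(q_i)$. For a square matrix $M$, the matrices $MM^\top$ and $M^\top M$ have the same eigenvalues. The largest eigenvalue of $PAP$ is $\lambda(R)$, so the choice $M=P\sqrt A$ gives

$$\sqrt A\,P\sqrt A\preceq\lambda(R)\,I .$$

Taking expectations, we get $\sqrt A\,Q\sqrt A\preceq\mathbb E[\lambda(R)]\,I$. The choice $M=\sqrt Q\sqrt A$ turns this into $\sqrt Q\,A\sqrt Q\preceq\mathbb E[\lambda(R)]\,I$. Multiply on both sides by $Q^{-1/2}$. ∎

*Proof of Theorem 1.* Proposition 3 gives $\mathbb P(\mathcal A)\ge1-\delta$. Since $S\subseteq S'$ and the diagonal of $A$ is non-negative, we have $z^\top Az=\lambda(S')\ge\lambda(S)\ge0$. It therefore suffices to prove both parts with $\mathbb E[z^\top Az\mid\mathcal A]$ replaced by its lower bound

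$$\mu:=\mathbb E[\lambda(S)\mathbf 1_{\mathcal A}].$$

If $p_i=0$, then $i$ is never sampled, and row and column $i$ of $W$ vanish because $W_{ii}=0$. Deleting such rows and columns from $A$ and $W$ preserves $\lambda(S)$ and $\operatorname{tr}(AW)$, and does not increase $\|A\|_2$. So we may assume that all $p_i>0$. With $t:=3\,\mathrm{SSR}/(2k)$, step 1 gives $p_i\ge\min\{1,a_i/t\}$, and hence

$$a_i/p_i\le\max\{a_i,t\}.\tag{1}$$

**(Proof for part 1)** Let $D:=\operatorname{Diag}(\mathbf 1_{i\in S}/p_i)$. By independence, $\mathbb E[DAD]$ agrees with $A$ off the diagonal, and its diagonal entries are $A_{ii}/p_i\ge A_{ii}$. Also $DAD\preceq\lambda(S)D^2$, because every vector $Dx$ is supported in $S$. Thus

$$A\preceq\mathbb E[DAD]\preceq\mathbb E[\lambda(S)D^2].$$

Take the inner product with $W$. Using (1) and $\sum_ia_i^2=1$, we obtain

$$\operatorname{tr}(AW)\le\mathbb E\Big[\lambda(S)\sum_{i\in S}\frac{a_i^2}{p_i^2}\Big]\le\mathbb E\big[\lambda(S)(1+t^2|S|)\big]\le(1+t^2k)\,\mu+\delta\,(1+t^2d)\,\|A\|_2 ,$$

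where the last two terms bound the contributions of $\mathcal A$ and of its complement. Here $t^2k=9\,\mathrm{SSR}^2/(4k)$. By Cauchy–Schwarz, $\mathrm{SSR}^2\le d$, so $1+t^2d\le1+9d^2/(4k^2)\le(2d/k)^2$. This proves part 1.

**(Proof for part 2)** Let $R:=S$ on $\mathcal A$ and $R:=\emptyset$ otherwise, so that $\mathbb E[\lambda(R)]=\mu$. By independence and Proposition 3,

$$\mathbb P(i\in R)=p_i\cdot\mathbb P\big(|S\setminus\{i\}|<k\big)\ge(1-\delta)\,p_i .$$

Lemma 4 now gives $(1-\delta)A\preceq\mu\operatorname{Diag}(1/p_i)$. Take the inner product with $W$ and use (1):

$$(1-\delta)\operatorname{tr}(AW)\le\mu\sum_i\frac{a_i^2}{p_i}\le\mu\sum_ia_i(a_i+t)=\mu\Big[1+\frac{3\,\mathrm{SSR}^2}{2k}\Big].\qquad∎$$
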